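# A short convergence proof for the penalized method of alternating projections in weighted low-rank Hankel matrix optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalized method of alternating projections (pMAP) of Shen, Chen, Qi and Xiu fits a low-rank Hankel matrix to Hankel data under Hankel weights. Their main theorem concerns positive weights and a fixed penalty parameter $\rho$. It states that the iterates converge linearly to any accumulation point at which the singular value ratio $\sigma_r/\sigma_{r+1}$ is large enough, where $r$ is the target rank. The published proof depends on a formula for the derivative of the truncated singular value decomposition. We give a short proof whose only outside ingredients are the Eckart–Young theorem and Weyl's inequality. It treats real and complex data at once and recovers the theorem with its original constants. It also weakens the gap condition to $\sigma_r>(1+\rho/w_0^2)\sigma_{r+1}$, where $w_0$ is the smallest weight. Under this condition the limit is the unique global minimizer of the penalized problem. A $2\times2$ example shows that our bound on the rate cannot be lowered.

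**Keywords** Hankel matrix · Alternating projections · Truncated singular value decomposition · Linear convergence · Quadratic penalty

**Mathematics Subject Classification** 15A18 · 47B35 · 65F55 · 90C26

## 1 Introduction

This paper is about the convergence of an algorithm for the problem

$$\min\ f(X):=\frac12\|W\circ(X-A)\|^2,\quad\text{s.t.}\quad X\in\mathbb M_r\cap\mathbb H. \tag{1}$$

All matrices are of size $k\times\ell$, real or complex. The set $\mathbb M_r$ consists of those of rank at most $r$, where $r\ge1$, and $\mathbb H$ is the Hankel subspace. The norm is the Frobenius norm and $\circ$ is the entrywise product. Our aim is an elementary proof of the main convergence theorem of Shen, Chen, Qi and Xiu [13].

We begin with their method and their theorem. We then discuss what is known about the truncated singular value decomposition (SVD), which is where the difficulty lies, and end the section with an outline of our argument.

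### 1.1 The penalized method and its convergence theorem

In the typical application, $A$ is the Hankel matrix of a noisy time series and $W$ records the confidence placed in each observation. We work throughout in the setting of [13].

**Assumption 1** The matrices $A$ and $W$ are Hankel, and $W$ is real with nonnegative entries.

Let $d(X)$ be the distance from $X$ to $\mathbb M_r$ and let $g_r(X):=\frac12d(X)^2$. For a fixed $\rho>0$, problem (1) is replaced by

$$\min\ F_\rho(X):=f(X)+\rho g_r(X),\quad\text{s.t.}\quad X\in\mathbb H. \tag{2}$$

The penalized method of alternating projections (pMAP) is a damped form of Cadzow's iteration [3]. Given $X^\nu$, it computes a rank-$r$ truncated SVD $Y^\nu$ of $X^\nu$ and sets

$$X^{\nu+1}=T(Y^\nu),\qquad T(Y):=\frac{W^{(2)}}{\rho+W^{(2)}}\circ A+\frac{\rho}{\rho+W^{(2)}}\circ\Pi_{\mathbb H}(Y). \tag{3}$$

Here $W^{(2)}:=W\circ W$, the fractions are entrywise, and $\Pi_{\mathbb H}$ is the orthogonal projection onto $\mathbb H$.

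By [13, Thm. 2], $F_\rho$ decreases along the iterates and all accumulation points are stationary. The main theorem [13, Thm. 3] builds on this and assumes $w_0:=\min W_{ij}>0$. It first says that an accumulation point $\widehat X$ has rank greater than $r$, unless $A$ solves (1). It then says that if $\widehat X$ has rank $r+p$ with $p>0$ and

$$\frac{\sigma_r(\widehat X)}{\sigma_{r+1}(\widehat X)}\ge\frac{8pr}{\epsilon_0}+1,\qquad \epsilon_0:=\frac{w_0^2}{\rho}, \tag{4}$$

then for all large $\nu$

$$\|X^{\nu+1}-\widehat X\|\le c_0\|X^\nu-\widehat X\|,\qquad c_0:=\Big(1+\frac{\epsilon_0}{4+3\epsilon_0}\Big)^{-1}=\frac{1+3\epsilon_0/4}{1+\epsilon_0}. \tag{5}$$

### 1.2 On the sensitivity of the truncated SVD

The map $T$ is a contraction when $w_0>0$, so the question is how much truncation can expand distances. The proof in [13], the only one of this theorem that we know, quotes the formula of Feppon and Lermusiaux [6, Thm. 25] for the derivative of the truncated SVD. It bounds the $2pr$ curvature terms of that formula one at a time and then controls the remainder of the linearization. The complex case is discussed separately by means of Wirtinger calculus.

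Better estimates are available for real matrices. Breiding and Vannieuwenhoven [2, Thm. 2] used the principal curvatures of the fixed-rank manifold to show that the condition number of truncation is $\sigma_r/(\sigma_r-\sigma_{r+1})$. Barber and Ha [1] developed a general theory of local concavity coefficients and computed them for $\mathbb M_r$. Their inner product condition and their Lemma 4 contain both inequalities of Lemma 1 below in the real case. Quoting either paper would shorten the proof in [13], but the work would then sit in the quoted result.

The device that avoids this work is due to Federer [5, Thm. 4.8]. For a set of positive reach, one prolongs the segment from a nearest point, obtains a quadratic inequality, and adds two such inequalities. For $\mathbb M_r$, the admissible prolongation can be read off from the singular values. This fact is familiar from the description of the fixed points of projected gradient descent; see Ha, Liu and Barber [7, Sect. 2], whose Lemma 3 is a related two-point inequality. Luke [10] gives an elementary treatment of the prox-regularity of $\mathbb M_r$. We therefore claim neither the inequalities of Lemma 1 nor the device as new.

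### 1.3 Our approach and main contributions

Our observation is that the theorem of [13] needs nothing beyond this device. If $\sigma_{r+1}\le q\sigma_r$, then the discarded singular values can be divided by $q$ without changing the truncation. Applying the Eckart–Young theorem to two matrices stretched in this way shows that truncation expands their distance by at most $1/(1-q)$. It remains to multiply this by the contraction factor of $T$. No derivative of the SVD, tangent space or subdifferential calculus enters the argument. We obtain the following, for real and complex data.

(i) We give complete proofs of [13, Thms. 2 and 3] that use no result of [13] (Theorems 1 and 2).

(ii) For $w_0>0$, linear convergence to an accumulation point $\widehat X$ already holds if

$$\sigma_r(\widehat X)>\Big(1+\frac1{\epsilon_0}\Big)\sigma_{r+1}(\widehat X). \tag{6}$$

The factor $8pr$ in (4) is thus unnecessary. Under (6), $\widehat X$ is also the unique global minimizer of (2) (Proposition 1).

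Section 2 fixes the notation and proves the one lemma that we need. Section 3 completes the proof of the main theorem. Section 4 contains supplementary results on which that proof does not depend, and Sect. 5 concludes.

## 2 Projection onto low-rank matrices

### 2.1 Notation

We use the real inner product $\langle X,Y\rangle:=\operatorname{Re}\operatorname{Trace}(X^*Y)$, so that real and complex matrices both form Euclidean spaces. With respect to it, $\nabla f(X)=W^{(2)}\circ(X-A)$. A *truncation* of $X$ is any matrix $Y$ obtained from some SVD of $X$ as follows:

$$X=\sum_i\sigma_i(X)\,\mathbf u_i\mathbf v_i^*,\quad \sigma_1(X)\ge\sigma_2(X)\ge\cdots,\qquad Y=\sum_{i\le r}\sigma_i(X)\,\mathbf u_i\mathbf v_i^*. \tag{7}$$

We put $\sigma_i(X):=0$ for $i>\min\{k,\ell\}$. In (3), $Y^\nu$ may be any truncation of $X^\nu$.

We use two classical facts, valid over both fields [8, Sects. 7.3 and 7.4].

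* *Eckart–Young theorem* [4]. If $Y$ is a truncation of $X$, then $\|X-Y\|\le\|X-Z\|$ for all $Z\in\mathbb M_r$.
* *Weyl's inequality.* For all $X$, $X'$ and $i$, we have $|\sigma_i(X)-\sigma_i(X')|\le\|X-X'\|$.

### 2.2 A Lipschitz estimate

**Lemma 1** *Let $0<q<1$, and let $Y$ be a truncation of a matrix $X$ with $\sigma_{r+1}(X)\le q\sigma_r(X)$. Then*

$$2\langle X-Y,\ Z-Y\rangle\le q\|Z-Y\|^2\qquad\forall\,Z\in\mathbb M_r. \tag{8}$$

*If $Y'$ is a truncation of a second matrix $X'$ with $\sigma_{r+1}(X')\le q\sigma_r(X')$, then*

$$(1-q)\|Y'-Y\|\le\|X'-X\|. \tag{9}$$

***Proof*** Let $N:=(X-Y)/q$. In the notation of (7),

$$Y+N=\sum_{i\le r}\sigma_i(X)\,\mathbf u_i\mathbf v_i^*+\sum_{i>r}\frac{\sigma_i(X)}{q}\,\mathbf u_i\mathbf v_i^*.$$

By hypothesis the coefficients are still nonincreasing, so $Y$ is a truncation of $Y+N$. The Eckart–Young theorem gives $\|N\|^2\le\|N-(Z-Y)\|^2$, which expands to (8).

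Now apply (8) to $X$ with $Z=Y'$, and to $X'$ with $Z=Y$. Adding the two inequalities and dividing by 2 gives

$$\|Y'-Y\|^2-\langle X'-X,\ Y'-Y\rangle\le q\|Y'-Y\|^2.$$

The Cauchy–Schwarz inequality yields (9). □

## 3 Convergence of pMAP

We record three properties of the affine map $T$, deduce that accumulation points are fixed points of the iteration, and then prove the main theorem.

### 3.1 Alternating minimization interpretation

The entries of $\rho/(\rho+W^{(2)})$ are at most $\theta:=\rho/(\rho+w_0^2)$, and $\Pi_{\mathbb H}$ is nonexpansive. Hence

$$\|T(Y)-T(Y')\|\le\theta\|Y-Y'\|. \tag{10}$$

By Assumption 1, $T(Y)\in\mathbb H$. Multiplying the definition of $T$ entrywise by $\rho+W^{(2)}$ gives

$$\nabla f(T(Y))+\rho\,(T(Y)-Y)=\rho\,(\Pi_{\mathbb H}(Y)-Y)\in\mathbb H^\perp. \tag{11}$$

Let $G(X,Y):=f(X)+\frac\rho2\|X-Y\|^2$, and expand the quadratic $G(\cdot,Y)$ about $T(Y)$. By (11) the linear term vanishes on $\mathbb H$, so

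$$G(X,Y)\ge G(T(Y),Y)+\frac\rho2\|X-T(Y)\|^2\qquad\forall\,X\in\mathbb H. \tag{12}$$

By the Eckart–Young theorem, $F_\rho(X)=\min_{Y\in\mathbb M_r}G(X,Y)$, and every truncation of $X$ attains the minimum. So pMAP minimizes $G$ alternately in its two arguments.

### 3.2 Descent and stationarity

**Definition 1** (*$\epsilon$-approximate KKT point* [13, Def. 2]) A matrix $\widehat X\in\mathbb H$ is an $\epsilon$-approximate KKT point of (1) if $g_r(\widehat X)\le\epsilon$ and $0\in\nabla f(\widehat X)+\rho\,\partial g_r(\widehat X)+\mathbb H^\perp$. As in [13], $\partial g_r(X)$ denotes the convex hull of the matrices $X-Y$, with $Y$ a nearest point to $X$ in $\mathbb M_r$.

The next result is [13, Thm. 2]. Its proof is the usual descent argument for alternating minimization and distance majorization (cf. [9]).

**Theorem 1** *Let Assumption 1 hold and let $\{X^\nu\}$ be generated by (3).*

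*(i) For all $\nu\ge1$, and also for $\nu=0$ if $X^0\in\mathbb H$,*

$$F_\rho(X^{\nu+1})-F_\rho(X^\nu)\le-\frac\rho2\|X^{\nu+1}-X^\nu\|^2.$$

*Hence $\{F_\rho(X^\nu)\}$ converges and $\|X^{\nu+1}-X^\nu\|\to0$.*

*(ii) Every accumulation point $\widehat X$ has a truncation $\widehat Y$ such that*

$$\widehat X=T(\widehat Y)\qquad\text{and}\qquad\nabla f(\widehat X)+\rho(\widehat X-\widehat Y)\in\mathbb H^\perp. \tag{13}$$

*If moreover $\epsilon>0$, $X^0\in\mathbb M_r\cap\mathbb H$ and $\rho\ge f(X^0)/\epsilon$, then $\widehat X$ is an $\epsilon$-approximate KKT point of (1).*

***Proof*** (i) For these $\nu$ we have $X^\nu\in\mathbb H$, so (12) gives

$$F_\rho(X^{\nu+1})\le G(X^{\nu+1},Y^\nu)\le G(X^\nu,Y^\nu)-\frac\rho2\|X^{\nu+1}-X^\nu\|^2.$$

Here $G(X^\nu,Y^\nu)=F_\rho(X^\nu)$. The remaining claims follow from $F_\rho\ge0$.

(ii) Take a subsequence along which $X^\nu\to\widehat X$ and the unit singular vectors defining $Y^\nu$ converge. The singular values converge as well, so $Y^\nu$ tends to a truncation $\widehat Y$ of $\widehat X$. By (i), $T(Y^\nu)=X^{\nu+1}\to\widehat X$ along this subsequence. Thus $\widehat X=T(\widehat Y)$, and (11) completes (13). Under the additional hypotheses,

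$$\rho g_r(X^\nu)\le F_\rho(X^\nu)\le F_\rho(X^0)=f(X^0)\le\rho\epsilon$$

for all $\nu$, whence $g_r(\widehat X)\le\epsilon$. □

***Remark 1*** (On ties) The truncation $\widehat Y$ is written $\Pi_{\mathbb M_r}(\widehat X)$ in [13]. If $\sigma_r(\widehat X)=\sigma_{r+1}(\widehat X)>0$, this symbol depends on the SVD chosen, and [13, Thm. 2(ii)] must be read as referring to a suitable choice. Section 4.2 shows that an arbitrary choice can fail.

### 3.3 Final rank and linear convergence

If $w_0>0$, then $F_\rho$ has bounded level sets, so accumulation points exist by Theorem 1(i). Parts (i) and (iii) below make up [13, Thm. 3].

**Theorem 2** *Let Assumption 1 hold with $w_0>0$. Let $\widehat X$ be an accumulation point of a sequence $\{X^\nu\}$ generated by (3), and write $\sigma_i:=\sigma_i(\widehat X)$.*

*(i) We have $\operatorname{rank}(\widehat X)>r$, unless $A$ is the optimal solution of (1).*

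*(ii) Suppose that (6) holds, and put $\tau:=\sigma_{r+1}/\sigma_r$. Then $\theta/(1-\tau)<1$, and for every $c$ with $\theta/(1-\tau)<c<1$,*

$$\|X^{\nu+1}-\widehat X\|\le c\,\|X^\nu-\widehat X\|\qquad\text{for all sufficiently large }\nu.$$

*In particular, the whole sequence converges linearly to $\widehat X$.*

*(iii) If $\operatorname{rank}(\widehat X)=r+p$ with $p>0$ and (4) holds, then (ii) applies with $c=c_0$. That is, (5) holds.*

***Proof*** Let $\widehat Y$ be as in (13).

(i) If $\operatorname{rank}(\widehat X)\le r$, then $\widehat Y=\widehat X$. By (13), the Hankel matrix $W^{(2)}\circ(\widehat X-A)$ lies in $\mathbb H^\perp$, so it is zero. Since $w_0>0$, we get $A=\widehat X$. Thus $A$ is feasible for (1), and it is the only zero of $f$.

(ii) Since $\theta=1/(1+\epsilon_0)$, condition (6) says that $\tau<1-\theta$. Given $c$, put

$$q:=1-\frac\theta c\in(\tau,1),\qquad\delta:=\frac{q\sigma_r-\sigma_{r+1}}{1+q}>0.$$

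Suppose that $\|X^\nu-\widehat X\|\le\delta$. Weyl's inequality gives

$$\sigma_{r+1}(X^\nu)\le\sigma_{r+1}+\delta=q(\sigma_r-\delta)\le q\sigma_r(X^\nu).$$

So Lemma 1 applies to $\widehat X$ and $X^\nu$, and (10) and (9) yield

$$\|X^{\nu+1}-\widehat X\|=\|T(Y^\nu)-T(\widehat Y)\|\le\theta\|Y^\nu-\widehat Y\|\le\frac{\theta}{1-q}\|X^\nu-\widehat X\|=c\,\|X^\nu-\widehat X\|. \tag{14}$$

In particular $\|X^{\nu+1}-\widehat X\|\le\delta$. Some iterate lies within $\delta$ of the accumulation point $\widehat X$, and (14) holds from that iterate on.

(iii) Condition (4) implies (6), and it gives

$$\frac1{1-\tau}=1+\frac{\sigma_{r+1}}{\sigma_r-\sigma_{r+1}}\le1+\frac{\epsilon_0}{8pr}<1+\frac{3\epsilon_0}4.$$

Multiplying by $\theta=1/(1+\epsilon_0)$ shows that $\theta/(1-\tau)<c_0<1$. □

***Remark 2*** (On the region of attraction) Inequality (14) uses only (6) and the fixed point equation in (13). So any run of pMAP that comes within the explicit distance $\delta$ of such a fixed point converges to it with factor $c$.

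## 4 Supplementary results

### 4.1 Global optimality of the limit

Singular value gaps are known to yield uniqueness and optimality results in other low-rank problems [7, 11]. For (2), such a result follows from (8).

**Proposition 1** *Under the hypotheses of Theorem 2(ii),*

$$F_\rho(X)-F_\rho(\widehat X)\ge\frac\rho2\Big(\epsilon_0-\frac\tau{1-\tau}\Big)\|X-\widehat X\|^2\qquad\forall\,X\in\mathbb H,$$

*and the coefficient is positive. Hence $\widehat X$ is the unique global minimizer of (2).*

***Proof*** Positivity is a restatement of (6). Let $Y$ be a truncation of $X$, and put $D:=X-\widehat X\in\mathbb H$ and $E:=Y-\widehat Y$. Expand $G$ about $(\widehat X,\widehat Y)$. The term linear in $D$ vanishes by (13), which leaves

$$F_\rho(X)-F_\rho(\widehat X)=\frac12\|W\circ D\|^2+\frac\rho2\Big(\|D-E\|^2-2\langle\widehat X-\widehat Y,\ E\rangle\Big).$$

The first term is at least $\frac\rho2\epsilon_0\|D\|^2$. By (8), $2\langle\widehat X-\widehat Y,E\rangle\le\tau\|E\|^2$; this is trivial if $\tau=0$, since then $\widehat X=\widehat Y$. The claim now follows from the identity

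$$\|D-E\|^2-\tau\|E\|^2=(1-\tau)\Big\|E-\frac D{1-\tau}\Big\|^2-\frac\tau{1-\tau}\|D\|^2.\qquad\square$$

### 4.2 An example

Take real data with $k=\ell=2$, $r=1$ and $W_{ij}\equiv w_0>0$, so that $\mathbb H$ is the space of symmetric matrices. For $0<\tau\le1$ let

$$A=\operatorname{diag}\Big(1,\frac\tau{1-\theta}\Big),\qquad\widehat X=\operatorname{diag}(1,\tau),\qquad\widehat Y=\operatorname{diag}(1,0).$$

Then $T(\widehat Y)=(1-\theta)A+\theta\widehat Y=\widehat X$.

*The rate in Theorem 2(ii) cannot be lowered.* Let $\tau<1-\theta$. A symmetric matrix $X$ with eigenvalues $\lambda>\mu>0$ and truncation $Y$ satisfies $X=\mu I+(1-\mu/\lambda)Y$. For symmetric $X^\nu$ near $\widehat X$, the off-diagonal entry therefore obeys

$$X^{\nu+1}_{12}=\frac{\theta}{1-\sigma_2(X^\nu)/\sigma_1(X^\nu)}\,X^\nu_{12}.$$

Start from a symmetric $X^0$ near $\widehat X$ with $X^0_{12}\ne0$. By Remark 2, $X^\nu\to\widehat X$, so $X^{\nu+1}_{12}/X^\nu_{12}\to\theta/(1-\tau)$. Since $|X^\nu_{12}|\le\|X^\nu-\widehat X\|$, no factor $c<\theta/(1-\tau)$ is possible.

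*Proposition 1 needs strict inequality in (6).* If $\tau=1-\theta$, then $A=I$. Hence $F_\rho(Q\widehat XQ^T)=F_\rho(\widehat X)$ for every rotation $Q$, and $\widehat X$ is not a unique minimizer.

*The choice of truncation matters at a tie.* If $\tau=1$ and $X^0=\operatorname{diag}(2,1)$, then $X^\nu=\operatorname{diag}(1+\theta^\nu,1)\to I$. For the truncation $\operatorname{diag}(0,1)$ of $I$, the second expression in (13) equals $\operatorname{diag}(\rho,-\rho)\notin\mathbb H^\perp$.

### 4.3 Increasing penalty parameters

The remaining theorem of Shen et al. [13, Thm. 1] concerns the limit $\rho\to\infty$ and is independent of the iteration (3). We include it for completeness. The proof is their argument in condensed form and contains no new idea.

Let $\partial d$ be the limiting subdifferential of $d$. It has a closed graph [12, Prop. 8.7], and it contains $(X-Y)/d(X)$ at $X$ whenever $X\notin\mathbb M_r$ and $Y$ is a nearest point to $X$ in $\mathbb M_r$ [12, Example 8.53].

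**Proposition 2** *Let the data be real and $\rho_\nu\to\infty$. Suppose that matrices $X^\nu\in\mathbb H$ with truncations $Y^\nu$ satisfy $\Pi_{\mathbb H}(\nabla f(X^\nu)+\rho_\nu(X^\nu-Y^\nu))\to0$. If $\widehat X$ is an accumulation point with $\partial d(\widehat X)\cap\mathbb H^\perp=\{0\}$, then $\widehat X\in\mathbb M_r$ and $0\in\nabla f(\widehat X)+\widehat\lambda\,\partial d(\widehat X)+\mathbb H^\perp$ for some $\widehat\lambda\ge0$.*

***Proof*** Pass to a subsequence converging to $\widehat X$. If $X^\nu\in\mathbb M_r$ infinitely often, take $\widehat\lambda=0$. Otherwise, along a further subsequence, the unit-norm matrices $V^\nu:=(X^\nu-Y^\nu)/d(X^\nu)$ converge to some $V\in\partial d(\widehat X)$. By hypothesis $\Pi_{\mathbb H}(V)\ne0$. With $\lambda_\nu:=\rho_\nu d(X^\nu)$ we have $\lambda_\nu\Pi_{\mathbb H}(V^\nu)\to-\Pi_{\mathbb H}(\nabla f(\widehat X))$. Taking norms shows that $\lambda_\nu$ has a finite limit $\widehat\lambda$. Hence $\nabla f(\widehat X)+\widehat\lambda V\in\mathbb H^\perp$ and $d(\widehat X)=\lim\lambda_\nu/\rho_\nu=0$. □

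## 5 Conclusion

For positive weights, the linear convergence of pMAP comes from comparing two numbers. The Hankel step contracts by $\theta=\rho/(\rho+w_0^2)$. Near an accumulation point with $\tau=\sigma_{r+1}/\sigma_r<1$, the truncation step expands by a factor arbitrarily close to $1/(1-\tau)$ at most, and this follows directly from the Eckart–Young theorem. Condition (6) says exactly that the product of the two numbers is less than 1.

Zero weights, which model missing observations, give $\theta=1$. Theorem 1 still applies to them, but Theorem 2, like [13, Thm. 3], does not. A linear rate in that case would have to take into account the position of the missing entries relative to the singular subspaces of the limit.
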